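# A Short Proof of the Wei–Ermon Bound on Satisfiability Thresholds for Random CSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random constraint satisfaction problems (CSPs) typically become unsatisfiable as the ratio $r$ of constraints to variables grows. Wei and Ermon gave a lower bound $r_{f,\mathrm{low}}$ on the location of this transition for CSPs generated from any fixed boolean function $f$, with uniformly random variables and signs. Their proof controls a weighted second moment by Laplace's method, which requires locating the global maximum of an entropy-like function.

In this paper, we give a short, self-contained proof of their theorem. We keep their weights and replace the asymptotic analysis with a count of pairings and a geometric series. The proof also makes their constant explicit: for fixed $f$ and $r<r_{f,\mathrm{low}}$, a solution exists with probability at least $1-r/r_{f,\mathrm{low}}-o(1)$. When variables and constraints are sampled with replacement, the error term disappears.

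## 1 Introduction

Random CSPs are a standard setting for asking when a typical system of constraints has a solution. A central quantity is the satisfiability threshold, the ratio of constraints to variables at which solutions cease to exist.

Much is known for particular constraint types. For $k$-SAT, Achlioptas and Moore (2006) used the second moment method to locate the threshold within a factor of about two. Achlioptas and Peres (2004) found its asymptotic value by weighting solutions so that true and false literals balance. Ding, Sly, and Sun (2022) determined it exactly for large $k$, and Carenini recently proved that it exists for every $k\ge3$ (see Panchenko 2026). Montanari, Restrepo, and Tetali (2011) used Fourier analysis to treat a broad family of constraints that are invariant under negating all variables.

Wei and Ermon (2017) obtained a lower bound that applies to every boolean constraint function. Their proof, the only one we know of in this generality, follows Achlioptas and Peres. It writes a weighted second moment as a binomial sum and estimates the sum with a quoted lemma based on Laplace's method. To apply that lemma, they compare positive and negative overlaps, establish a global maximum through an entropy inequality, and check a second derivative. Because their weights can be negative, they also replace the correlation function with a reflected version and verify that the result is twice differentiable.

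In this paper, we show that *none of these steps, nor the quoted lemma, is needed*. The correlation between two assignments is bounded in absolute value by a quadratic in their overlap. After this substitution, the binomial theorem bounds the second moment term by term by a geometric series. The ratio of the series is exactly $r/r_{f,\mathrm{low}}$, and the theorem follows.

The ingredients have earlier sources. The weights and the Fourier formula for the correlation are Wei and Ermon's, and for nonnegative overlaps the quadratic bound is implicit in the proof of their Lemma 7. The passage between sampling models follows Achlioptas and Peres. The count of pairings is a classical proof of Khintchine's inequality for even moments. Bounding a second moment through the sub-Gaussian behavior of an overlap is familiar from spin glasses and from spiked matrix models (Perry et al. 2018), where it has also been done one moment at a time (Kunisky, Wein, and Bandeira 2019). Our contribution is to show that this elementary estimate recovers the whole Wei–Ermon bound, with an explicit probability.

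## 2 Notation and Preliminaries

We use the notation of Wei and Ermon. There are $n$ variables and $m$ constraints, and $f:\{-1,1\}^k\to\{0,1\}$ is the constraint function.

**Definition 1 (Constraint).** For indices $I=(i_1,\dots,i_k)\in[n]^k$, signs $s\in\{-1,1\}^k$ and an assignment $\sigma\in\{-1,1\}^n$, put
$$\sigma_{I,s}=(s_1\sigma_{i_1},\dots,s_k\sigma_{i_k}).$$
The assignment $\sigma$ satisfies the constraint $f_{I,s}$ if $f(\sigma_{I,s})=1$. A collection of constraints is satisfiable if some assignment satisfies all of them.

### 2.1 Random CSPs

The random CSP $C_f(n,m)$ consists of $m$ uniformly random constraints sampled *without replacement*: no constraint repeats a variable, and no constraint appears twice. It will not matter whether duplicates are identified as pairs $(I,s)$ or as functions of $\sigma$.

We write $\widetilde C_f(n,m)$ for the model *with replacement*, in which $(I_1,s_1),\dots,(I_m,s_m)$ are independent and uniform on $[n]^k\times\{-1,1\}^k$.

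### 2.2 Fourier Expansion of Boolean Functions

For $S\subseteq[k]$, let $\chi_S(u)=\prod_{a\in S}u_a$. These functions form an orthonormal basis under the uniform distribution on $\{-1,1\}^k$ (O'Donnell 2014). Thus every $w:\{-1,1\}^k\to\mathbb R$ satisfies
$$w=\sum_S\hat w(S)\chi_S,\qquad \hat w(S)=2^{-k}\sum_u w(u)\chi_S(u),\qquad \sum_S\hat w(S)^2=2^{-k}\sum_u w(u)^2 .$$

## 3 Main Results

Let $U=\{u:f(u)=1\}$. Let $A$ be the $k\times|U|$ matrix with the elements of $U$ as columns, and let $\mathbf 1\in\mathbb R^U$ be the all-ones vector. Write $A^+$ for the Moore–Penrose pseudoinverse, so that $P=\mathrm{Id}-A^+A$ is the orthogonal projection onto $\ker A$. The Wei–Ermon bound is
$$r_{f,\mathrm{low}}=\frac12\,\frac{c}{1-c},\qquad\text{where}\quad c=\hat f(\emptyset)-\frac{\mathbf 1^TA^+A\mathbf 1}{2^k}.$$
Since $2^k\hat f(\emptyset)=|U|=\mathbf 1^T\mathbf 1$, we have
$$2^kc=\mathbf 1^TP\mathbf 1=\|P\mathbf 1\|^2. \tag{1}$$

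In particular, $0\le c\le\hat f(\emptyset)\le1$. If $c=0$, the bound asserts nothing. If $c=1$, then $f\equiv1$ and every instance is satisfiable. It therefore suffices to treat $0<c<1$.

Our first statement holds at every problem size.

**Proposition 1.** *For every constraint function $f$ with $0<c<1$ and all $n,m\ge1$,*
$$\Pr[\widetilde C_f(n,m)\text{ is satisfiable}]\ \ge\ 1-\frac{m/n}{r_{f,\mathrm{low}}}.$$

The main theorem follows by discarding a few constraints.

**Theorem 1 (Wei and Ermon, with an explicit constant).** *For every fixed constraint function $f$ with $0<c<1$ and every $0\le r<r_{f,\mathrm{low}}$,*
$$\liminf_{n\to\infty}\ \Pr[C_f(n,\lfloor rn\rfloor)\text{ is satisfiable}]\ \ge\ 1-\frac{r}{r_{f,\mathrm{low}}}\ >\ 0 .$$

Wei and Ermon write "lim" in their statement. Their definition of a lower bound and their proof both concern a positive constant valid for all sufficiently large $n$, which is what we prove. Neither proof addresses whether the probability converges.

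**Example 1 (3-SAT).** Here $U$ omits only $(-1,-1,-1)$, and $\mathbf 1^TA^+A\mathbf 1=3/5$. Hence $c=4/5$ and $r_{f,\mathrm{low}}=2$. A formula sampled with replacement is unsatisfiable with probability at most $m/(2n)$.

## 4 Proof Strategy

We use the second moment method in the model $\widetilde C_f(n,m)$. For a weight function $w:\{-1,1\}^k\to\mathbb R$, let
$$X=2^{-n}\sum_{\sigma\in\{-1,1\}^n}\ \prod_{j=1}^m w(\sigma_{I_j,s_j}).$$
If $w$ vanishes outside $U$, then $X=0$ on every unsatisfiable instance. Whatever the signs of the weights, the Cauchy–Schwarz inequality then gives
$$\mathrm E[X]^2\le \mathrm E[X^2]\cdot\Pr[\widetilde C_f(n,m)\text{ is satisfiable}]. \tag{2}$$

We first compute the two moments, then bound the second, and finally choose $w$. The *overlap* of two assignments $\sigma,\tau$ is $\rho=\frac1n\sum_i\sigma_i\tau_i\in[-1,1]$.

**Lemma 1.** *Let $g_w(\rho)=\sum_S\hat w(S)^2\rho^{|S|}$. Then*
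$$\mathrm E[X]=\hat w(\emptyset)^m\qquad\text{and}\qquad \mathrm E[X^2]=\mathrm E[g_w(\rho)^m],$$
*where $\rho$ is the overlap of two independent uniform assignments.*

*Proof.* Fix $\sigma,\tau$ with overlap $\rho$, draw one constraint, and put $x=\sigma_{I,s}$ and $y=\tau_{I,s}$. The random signs make $x$ uniform, so $\mathrm E[w(x)]=\hat w(\emptyset)$.

The $k$ pairs $(x_a,y_a)$ are independent, with $\mathrm E[x_a]=\mathrm E[y_a]=0$ and $\mathrm E[x_ay_a]=\rho$. So $\mathrm E[\chi_S(x)\chi_T(y)]$ equals $\rho^{|S|}$ if $S=T$ and $0$ otherwise. This gives $\mathrm E[w(x)w(y)]=g_w(\rho)$. Now multiply over the $m$ independent constraints and average over $\sigma,\tau$. $\square$

### 4.1 Bounding the Second Moment for Fixed $w$

The next lemma replaces all of the asymptotic analysis in the original proof.

**Lemma 2.** *Suppose that $\hat w(\emptyset)=1$ and $\hat w(\{a\})=0$ for all $a\in[k]$. Let $v=\sum_{|S|\ge2}\hat w(S)^2$. If $2vm<n$, then*
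$$\mathrm E[X^2]\le\frac1{1-2vm/n}.$$

*Proof.* The variable $n\rho$ is a sum of $n$ independent uniform signs. Expanding the power shows that $\mathrm E[(n\rho)^{2\ell}]$ counts the sequences in $[n]^{2\ell}$ in which every value appears an even number of times. Each such sequence can be formed by pairing up the $2\ell$ positions and giving each pair a value. There are $1\cdot3\cdots(2\ell-1)\le2^\ell\ell!$ pairings and $n^\ell$ choices of values, so
$$\mathrm E[\rho^{2\ell}]\le \ell!\,(2/n)^\ell .$$

Since $|\rho|\le1$, the hypotheses give $|g_w(\rho)|\le1+v\rho^2$. By Lemma 1 and the inequality $\binom m\ell\ell!\le m^\ell$,
$$\mathrm E[X^2]\le \mathrm E[(1+v\rho^2)^m]=\sum_{\ell=0}^m\binom m\ell v^\ell\,\mathrm E[\rho^{2\ell}]\le\sum_{\ell\ge0}\Big(\frac{2vm}{n}\Big)^{\ell}=\frac1{1-2vm/n}.\qquad\square$$

### 4.2 Choosing $w$

Up to scaling, the following is Wei and Ermon's weight. They derive it as the solution of an optimization problem, but we do not need its optimality.

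**Lemma 3.** *Suppose $c>0$. Define $w=P\mathbf 1/c$ on $U$ and $w=0$ elsewhere. Then $\hat w(\emptyset)=1$, $\hat w(\{a\})=0$ for all $a\in[k]$, and $v=(1-c)/c$.*

*Proof.* The coefficient $\hat w(\{a\})$ is a multiple of the $a$-th entry of $AP\mathbf 1=0$. By (1),
$$\hat w(\emptyset)=\frac{\mathbf 1^TP\mathbf 1}{2^kc}=1\qquad\text{and}\qquad 1+v=\sum_S\hat w(S)^2=\frac{\|P\mathbf 1\|^2}{2^kc^2}=\frac1c.\qquad\square$$

**Example 2 (3-MAJORITY).** Here $c=1/8$. The weight is $-4$ at $(1,1,1)$ and $4$ at the other three points of $U$. So negative weights do occur, and Lemma 2 covers them without further argument.

### 4.3 Proving the Main Theorem

*Proof of Proposition 1.* We may assume $m/n<r_{f,\mathrm{low}}$, since otherwise the claim is trivial. Take $w$ from Lemma 3, so that $2v=1/r_{f,\mathrm{low}}$ and $\mathrm E[X]=1$. By (2) and Lemma 2,
$$\Pr[\widetilde C_f(n,m)\text{ is satisfiable}]\ge\frac1{\mathrm E[X^2]}\ge1-\frac{2vm}n=1-\frac{m/n}{r_{f,\mathrm{low}}}.\qquad\square$$

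*Proof of Theorem 1.* First note that $f$ depends on at least two coordinates. Otherwise $f\equiv0$ and $c=0$; or $f\equiv1$ and $c=1$; or some row of $A$ is $\pm\mathbf 1^T$, so that $P\mathbf 1=0$ and $c=0$.

Let $m=\lfloor rn\rfloor$ and $N=m+\lceil\sqrt n\,\rceil$. Draw constraints one at a time with replacement, discarding any that repeats a variable or duplicates one already kept. The first $N$ draws form $\widetilde C_f(n,N)$, and the first $m$ constraints kept form $C_f(n,m)$.

A draw repeats a variable with probability at most $k^2/n$. To duplicate a given kept constraint, it must contain two specified variables on which that constraint depends, and this has probability at most $k^2/n^2$. The expected number of discards among the first $N$ draws is therefore at most
$$Nk^2/n+N^2k^2/n^2=O(1).$$
By Markov's inequality, at most $\sqrt n$ of these draws are discarded with probability $1-O(n^{-1/2})$. In that event $C_f(n,m)$ is contained in $\widetilde C_f(n,N)$. Proposition 1 now gives
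$$\Pr[C_f(n,m)\text{ is satisfiable}]\ge1-\frac{N/n}{r_{f,\mathrm{low}}}-O(n^{-1/2})=1-\frac r{r_{f,\mathrm{low}}}-O(n^{-1/2}).\qquad\square$$

## 5 Conclusion

We have proved the Wei–Ermon bound using an orthogonal projection, the Fourier expansion, the Cauchy–Schwarz inequality and a count of pairings. Both factors in $r_{f,\mathrm{low}}=\frac12\cdot\frac c{1-c}$ are visible in the argument: $(1-c)/c$ is the variance of the weight, and the $2$ comes from the bound $2^\ell\ell!$ on the number of pairings.

Like the original proof, ours treats every Fourier coefficient of degree above two as if it had degree two. Sharper results for particular functions, such as the Achlioptas–Peres bound for $k$-SAT, use more information about $g_w$ and are not recovered here.

## References

Achlioptas, D., and Moore, C. 2006. Random $k$-SAT: Two moments suffice to cross a sharp threshold. *SIAM Journal on Computing* 36(3). arXiv:cond-mat/0310227.

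Achlioptas, D., and Peres, Y. 2004. The threshold for random $k$-SAT is $2^k\log2-O(k)$. *Journal of the American Mathematical Society* 17(4). arXiv:cs/0305009.

Ding, J.; Sly, A.; and Sun, N. 2022. Proof of the satisfiability conjecture for large $k$. *Annals of Mathematics* 196(1):1–388.

Kunisky, D.; Wein, A. S.; and Bandeira, A. S. 2019. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Montanari, A.; Restrepo, R.; and Tetali, P. 2011. Reconstruction and clustering in random constraint satisfaction problems. *SIAM Journal on Discrete Mathematics* 25(2). arXiv:0904.2751.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Panchenko, D. 2026. The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula. arXiv:2611.35973.

Perry, A.; Wein, A. S.; Bandeira, A. S.; and Moitra, A. 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics* 46(5). arXiv:1807.00891.

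Wei, C., and Ermon, S. 2017. General bounds on satisfiability thresholds for random CSPs via Fourier analysis. In *Proceedings of the Thirty-First AAAI Conference on Artificial Intelligence*. arXiv:1701.06258.
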